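\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Black-Box Generalization Beyond Stability:\\ Sharp Rates for Zeroth-Order Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case generalization error of Zeroth-order Stochastic Search (ZoSS) on bounded, Lipschitz, $\beta$-smooth nonconvex losses. For $T$ iterations on $n$ examples, with $K$ random directions in dimension $d$, Nikolakakis et al.\ obtained the rate of SGD after dividing the learning rate $C/t$ by a factor of order $1+\sqrt{d/K}$. At the undivided learning rate their bound is $O(T/n)$. We show that at the undivided learning rate the error is $\widetilde O(T^{\max\{1/2,\,2q/(2q+1)\}}/n)$, where $q=C\beta$ and $T\le n$. The bound holds for every $K\ge1$, depends on the dimension only through $\sqrt{\log d}$, and extends to polynomially many epochs. We prove a matching lower bound for the worst case over $K$, in dimension polynomial in $T$. In particular, for $q\ge1$ the factor $1+\sqrt{d/K}$ can be replaced by $2$ at a logarithmic cost, and by no smaller constant. Uniform stability cannot give these results, since it can be of order $T/n$. Our proof compresses the trajectory instead.
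\end{abstract}
\textbf{Keywords:} Generalization Error, Zeroth-Order Optimization, Sample Compression

\section{Introduction}
When a loss can be evaluated but not differentiated, a model can be trained with finite differences along random directions~\cite{duchi,nesterov}. With $K$ directions in dimension $d\gg K$, the resulting estimate is about $\sqrt{d/K}$ times longer than the gradient. This factor is unavoidable in the worst-case optimization error~\cite{duchi}. We study its effect on the generalization error.

The reference point is the bound of Hardt et al.~\cite{hardt}, obtained through uniform stability~\cite{bousquet}. On bounded, Lipschitz, $\beta$-smooth losses, SGD with steps $\alpha_t\le C/t$ has generalization error $O(T^{q/(q+1)}/n)$, where $q=C\beta$. The work closest to ours is that of Nikolakakis, Haddadpour, Kalogerias and Karbasi~\cite{source}. Their main result~\cite[Theorem 5]{source} gives the same rate for Zeroth-order Stochastic Search (ZoSS), provided that
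\begin{equation}\label{eq:old}
\alpha_t\le\frac{C}{t\,\Gamma},\qquad \mu\le\frac{cL\Gamma}{n\beta(3+d)^{3/2}},\qquad\text{where }\ \Gamma\triangleq1+\sqrt{\frac{3d-1}{K}} .
\end{equation}
Here $\mu$ is the smoothing parameter and $L$ is the Lipschitz constant. For $\alpha_t\le C/t$ they obtain $O(T/n)$~\cite[Corollary 6]{source}, which is the order of the fraction of examples visited during the first epoch.

Later work has continued to use stability. Liu et al.~\cite{liu} treat further estimators and algorithms, with tighter bounds for coordinate-wise estimates, and Chen et al.~\cite{chen} treat federated learning. For convex losses, Zeng and Lei~\cite{zenglei} allow constant steps $\alpha$ of order $1/\sqrt T$ and prove stability of order $(1+\sqrt{d/K})\alpha\sqrt{T/n}+\alpha T/n$. Zeng, Lei and Ying~\cite{zly} extend this to convex-concave problems. Their comparison~\cite[Table 2]{zly} lists $O(T/n)$ for the analyses with steps of order $1/t$. To our knowledge, no earlier bound for nonconvex ZoSS at these steps is sublinear in $T$ without a polynomial dependence on $d/K$.

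Our upper bound uses several classical tools: a discrete analogue of the Dambis--Dubins--Schwarz time change, Maurey's sampling argument~\cite{pisier}, sample compression~\cite{lw}, and chaining~\cite{dudley}. Sparsification and compression were combined for kernel predictors in~\cite{cotter}. Information-theoretic bounds~\cite{russo,xu} were chained in~\cite{asadi} and applied to auxiliary SGD trajectories in~\cite{neu}. Our main lower bound borrows the idea of storing the sample in the iterate and decoding it later from~\cite{schliserman}; see also~\cite{feldman,amir}. The new ingredient is that the large part of the ZoSS noise depends on the data through a single scalar. We use this fact in both the upper and the lower bounds.

\paragraph{Notation.} A measurable loss $f:\R^d\times\mc Z\to[0,1]$ is \emph{admissible} if every $f(\cdot,z)$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient. Throughout, $q\triangleq C\beta$ and $n\ge2$. Norms are Euclidean, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The symbols $O,\Omega,\lesssim,\gtrsim$ hide positive constants that depend only on $C,L,\beta,c$. The symbol $\widetilde O$ also hides powers of $\log(2T)$ and $\log(2d)$.

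\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Step size & Generalization error\\
\hline\hline
SGD~\cite{hardt} & $\alpha_t\le C/t$ & $O(T^{q/(q+1)}/n)$\\
\hline\hline
ZoSS~\cite{source} & $\alpha_t\le C/(t\Gamma)$ & $O(T^{q/(q+1)}/n)$\\
ZoSS (\textbf{Proposition~\ref{prop:small}}) & $\alpha_t\le C/(t\Gamma)$ & $O(T^{q/(q+\Gamma)}\min\{\Gamma,\log(2T)\}/n)$\\
ZoSS (\textbf{Corollary~\ref{cor:two}}), $q\ge1$ & $\alpha_t\le C/(2t)$ & $\widetilde O(T^{q/(q+1)}/n)$\\
\hline\hline
ZoSS~\cite{source} & $\alpha_t\le C/t$ & $O(T/n)$\\
ZoSS (\textbf{Theorem~\ref{thm:main}}) & $\alpha_t\le C/t$ & $\widetilde O(T^{\max\{1/2,\,2q/(2q+1)\}}/n)$\\
ZoSS (\textbf{Theorem~\ref{thm:lower}}) & $\alpha_t=C/t$ & $\Omega(T^{\max\{1/2,\,2q/(2q+1)\}}/n)$\\
\hline
\end{tabular}
\caption{Bounds for admissible losses, displayed for $T\le n$. The theorems also cover $T>n$. In the last row, $d$ and $K$ are polynomial in $T$.}\label{table}
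\end{table}

\subsection{Contributions}
We keep the algorithm and the loss class of~\cite[Theorem 5]{source}. Table~\ref{table} compares the results.
\begin{itemize}
\item For steps $\alpha_t\le C/t$ we prove a bound that is independent of $K$ and grows with the dimension as $\sqrt{\log d}$. Up to logarithms, it is nontrivial for $n^{1/(2q)}$ epochs. The smoothing parameter need not decrease with $n$.
\item We prove a lower bound on the generalization error that matches it up to $O(\log^{5/2}T)$, for every $q>0$ and any number of epochs. So ZoSS can generalize polynomially worse than SGD at the same learning rate.
\item We show that the upper bound cannot be derived from uniform stability, and that some dependence on $d$ is necessary.
\item Under the original conditions~\eqref{eq:old}, we lower the exponent from $q/(q+1)$ to $q/(q+\Gamma)$.
\end{itemize}

\section{Problem Statement}
Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\mc D$ on $\mc Z$. The population and empirical risks are $R(w)=\E_{Z\sim\mc D}f(w,Z)$ and $R_S(w)=\frac1n\sum_if(w,z_i)$. For the final iterate $W_T$, we study
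\[
\gen\triangleq\E[R(W_T)-R_S(W_T)],
\]
where the expectation is over the data and the algorithm. For $I\subseteq\{1,\dots,n\}$, put
\[
G_I(w)\triangleq\sum_{i\in I}\big(R(w)-f(w,z_i)\big).
\]
Then $n\gen$ is the sum of $\E G_I(W_T)$ over the parts of any partition of the indices. A stability argument bounds each summand of $G_I$ separately. We bound whole groups, and so gain from cancellation within a group.

\section{Zeroth-Order Stochastic Search (ZoSS)}
Fix $W_0\in\R^d$, $\mu>0$ and deterministic steps $\alpha_t\ge0$. For $t=1,\dots,T$, ZoSS sets
\begin{equation}\label{eq:zoss}
W_t=W_{t-1}-\alpha_t\Delta f_{W_{t-1},z_{i_t}},\qquad
\Delta f_{w,z}\triangleq\frac1K\sum_{k=1}^K\frac{f(w+\mu U_k,z)-f(w,z)}{\mu}\,U_k ,
\end{equation}
with new independent directions $U_k\sim\mc N(0,I_d)$ at every step. The indices $i_t$ are i.i.d.\ uniform on $\{1,\dots,n\}$. Section~\ref{sec:main} needs only that the index sequence is independent of the data and the directions, so it also covers reshuffling and cyclic orders.

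Let $f_\mu(w,z)=\E f(w+\mu U,z)$ with $U\sim\mc N(0,I_d)$. This function is again $L$-Lipschitz and $\beta$-smooth, and $\E\Delta f_{w,z}=\nabla f_\mu(w,z)$~\cite{nesterov}.

\subsection{ZoSS Noise Decomposition}
We will write a ZoSS step as
\begin{equation}\label{eq:decomp}
\alpha\Delta f_{w,z}=\underbrace{\alpha\nabla f_\mu(w,z)}_{\text{gradient step}}+\underbrace{\lambda\sqrt J\,\zeta}_{\text{isotropic noise}}+\underbrace{V}_{\text{residual}},
\end{equation}
where $\lambda>0$ is fixed, $J$ is a random integer, and $\zeta$ is a standard Gaussian vector independent of $J$. The residual is centered, and its size does not grow with $d$. The middle term can be very long. However, it has the law of $J$ steps of a Gaussian random walk, and that walk can be drawn before the data are seen. The accumulated isotropic noise is then specified by one integer, the number of steps taken so far.

\section{Main Results}\label{sec:main}
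In this section $f$ is admissible and, for some $C,c>0$,
\begin{equation}\label{eq:new}
\alpha_t\le\frac Ct,\qquad \mu\le\frac{cL\sqrt K}{\beta d}.
\end{equation}
Since $1\le\Gamma\le2\sqrt{d+1}$, conditions~\eqref{eq:old} imply~\eqref{eq:new}. We write $\nu\triangleq(2+4c)L$.

\subsection{Compression Analysis}
The first lemma makes~\eqref{eq:decomp} precise.

\begin{lemma}[ZoSS Noise Decomposition]\label{lem:decomp}
Fix $w,z$, $\alpha\ge0$ and $\lambda>0$. On an enlarged probability space, \eqref{eq:decomp} holds with $J\in\{0,1,2,\dots\}$, with $\zeta\sim\mc N(0,I_d)$ independent of $J$, and with
\[
\E J\le\alpha^2\nu^2/\lambda^2,\qquad \E V=0,\qquad \|V\|_{L^2}\le\alpha\nu+\lambda\sqrt d .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:decomp}.}
Let $h(u)=(f(w+\mu u,z)-f(w,z))/\mu$, $\bar h=\E h(U)$ and $g=\E\nabla h(U)=\nabla f_\mu(w,z)$. Then $\|g\|\le L$, and smoothness gives $|\bar h|\le\mu\beta d/2$. Define
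\[
r(u)=h(u)-\bar h-\inp gu .
\]
We have $\E r(U)=0$, and Gaussian integration by parts gives $\E[r(U)U]=\E\nabla r(U)=0$. By the Gaussian Poincar\'e inequality,
\[
\E r^2\le\E\|\nabla r\|^2\le\E\|\nabla f(w+\mu U,z)-\nabla f(w,z)\|^2\le\mu^2\beta^2d .
\]
Integrating by parts again,
\[
\E[r^2\|U\|^2]=d\,\E r^2+2\E[r\inp U{\nabla r}]\le d\,\E r^2+\tfrac12\E[r^2\|U\|^2]+2\E\|\nabla r\|^2 .
\]
Hence $\E[r^2\|U\|^2]\le6\mu^2\beta^2d^2$.

Write $g=\|g\|e$ with $e$ a unit vector, and set $\xi_k=\inp e{U_k}$ and $y_k=\bar h+\|g\|\xi_k$. Take new independent standard normal variables $\xi'_k$, and let $U'_k=U_k+(\xi_k'-\xi_k)e$. The $U'_k$ are i.i.d.\ $\mc N(0,I_d)$ and are independent of $y=(y_1,\dots,y_K)$. Moreover,
\[
\Delta f_{w,z}=g+\frac1K\sum_ky_kU'_k+\underbrace{\frac1K\sum_k\big(y_k(\xi_k-\xi_k')-\|g\|\big)e}_{V'}+\underbrace{\frac1K\sum_kr(U_k)U_k}_{V''}.
\]
Both $V'$ and $V''$ are averages of i.i.d.\ centered vectors, and
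\[
\E\|V'\|^2=\frac{2\bar h^2+3\|g\|^2}{K}\le\Big(\frac{c^2}2+3\Big)L^2,\qquad
\E\|V''\|^2\le\frac{6\mu^2\beta^2d^2}K\le6c^2L^2 .
\]
Thus $\|V'+V''\|_{L^2}\le\nu$.

Next, $\frac1K\sum_ky_kU_k'=\sigma\zeta$, where $\sigma=\|y\|/K$ and $\zeta=\sum_ky_kU_k'/\|y\|$; take $\zeta=U_1'$ if $y=0$. Given $y$, the vector $\zeta$ is standard Gaussian, so it is independent of $\sigma$. Also $\E\sigma^2=(\bar h^2+\|g\|^2)/K\le\nu^2$. Put
\[
J=\lfloor\alpha^2\sigma^2/\lambda^2\rfloor,\qquad V=\alpha(V'+V'')+(\alpha\sigma-\lambda\sqrt J)\zeta .
\]
The claims follow because $0\le\alpha\sigma-\lambda\sqrt J\le\lambda$. \qedwhite

\paragraph{The clock representation.} For the rest of this subsection, fix the index sequence $(i_t)$ and let $\lambda=C\nu/(T\sqrt d)$. Draw i.i.d.\ standard Gaussian vectors $\zeta_1,\zeta_2,\dots$, independently of $S$, and put $B_m=\lambda\sum_{j\le m}\zeta_j$. Start a \emph{clock} at $\tau_0=0$. At step $t$, use the joint law in Lemma~\ref{lem:decomp} for $(w,z,\alpha)=(W_{t-1},z_{i_t},\alpha_t)$ as follows.
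\begin{enumerate}
\item Draw $J_t$ from the law of $J$, and set $\tau_t=\tau_{t-1}+J_t$.
\item Draw $V_t$ from the conditional law of $V$ given $(J,\lambda\sqrt J\zeta)=(J_t,B_{\tau_t}-B_{\tau_{t-1}})$.
\item Set $W_t=W_{t-1}-\alpha_t\nabla f_\mu(W_{t-1},z_{i_t})-(B_{\tau_t}-B_{\tau_{t-1}})-V_t$.
\end{enumerate}
The draws use auxiliary i.i.d.\ uniform variables, independent of $S$ and $B$. The event $\{\tau_{t-1}=m\}$, and on it the history and $J_t$, depend on the walk only through $\zeta_1,\dots,\zeta_m$. Given the data, the history and $J_t$, the increment $B_{\tau_t}-B_{\tau_{t-1}}$ is therefore $\mc N(0,\lambda^2J_tI_d)$. So $(S,W_0,\dots,W_T)$ has exactly the law it has under~\eqref{eq:zoss}.

The process $X_t\triangleq W_t+B_{\tau_t}$ satisfies
\begin{equation}\label{eq:X}
X_t=X_{t-1}-\alpha_t\nabla f_\mu(X_{t-1}-B_{\tau_{t-1}},z_{i_t})-V_t .
\end{equation}
Given the data and the first $t-1$ steps, $V_t$ is centered with second moment at most $4\nu^2C^2/t^2$. In addition,
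\begin{equation}\label{eq:clock}
\E\tau_T\le dT^2\sum_{t\ge1}t^{-2}\le2dT^2 .
\end{equation}
We now approximate~\eqref{eq:X} using few of its steps.

\begin{definition}\label{def:sketch}
Fix integers $1\le s\le a\le T$. For $a\le t\le T$ let
\[
b_t=\frac Ct\Big(\frac Tt\Big)^q,\qquad \Lambda=\sum_{t=a}^Tb_t,\qquad p_t=\min\{1,sb_t/\Lambda\}.
\]
Let $\omega_t\sim\mathrm{Bernoulli}(p_t)$ be independent of each other and of everything above. The \emph{sketch of size $s$ from step $a$} is $\widehat W=\widehat X_T-B_{\tau_T}$, where $\widehat X_{a-1}=X_{a-1}$ and
\begin{equation}\label{eq:sketch}
\widehat X_t=\widehat X_{t-1}-\alpha_t\frac{\omega_t}{p_t}\nabla f_\mu(\widehat X_{t-1}-B_{\tau_{t-1}},z_{i_t}).
\end{equation}
\end{definition}
The sketch uses the clock of the true trajectory. For this reason its error does not involve $d$.

\begin{lemma}[Sketch Error | Nonconvex Loss]\label{lem:sketch}
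Let $D_a=3\nu(C+\beta^{-1})(T/a)^q$. The sketch of size $s$ from step $a$ satisfies $\E\|\widehat W-W_T\|^2\le D_a^2/s$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:sketch}.}
Let $\delta_t=\widehat X_t-X_t$, and let $g_t,\hat g_t$ be the gradients in~\eqref{eq:X} and~\eqref{eq:sketch}. Then
\[
\delta_t=\big[\delta_{t-1}-\alpha_t(\hat g_t-g_t)\big]+V_t-\alpha_t(\omega_t/p_t-1)\hat g_t .
\]
Condition on the data and the first $t-1$ steps of both processes. The bracket is then fixed and has norm at most $(1+q/t)\|\delta_{t-1}\|$. The other two terms are centered and independent. Since $1/p_t-1\le\Lambda/(sb_t)$,
\[
\E\|\delta_t\|^2\le\Big(1+\frac qt\Big)^2\E\|\delta_{t-1}\|^2+\frac{C^2}{t^2}\Big(4\nu^2+\frac{L^2\Lambda}{sb_t}\Big).
\]
We have $\delta_{a-1}=0$ and $\prod_{j=t+1}^T(1+q/j)\le(T/t)^q$, so
\[
\E\|\widehat W-W_T\|^2=\E\|\delta_T\|^2\le4\nu^2\sum_{t=a}^Tb_t^2+\frac{L^2\Lambda^2}s .
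\]
Integral comparison gives $\Lambda\le(C+\beta^{-1})(T/a)^q$ and $\sum_{t= a}^Tb_t^2\le2C^2(T/a)^{2q}/a$. The result follows from $s\le a$ and $L\le\nu$. \qedwhite

\medskip
The next lemma is a variant of the standard compression and information bounds~\cite{lw,russo,xu}. We prove it because we need the range of the function to be random.

\begin{lemma}[Compression with a Random Range]\label{lem:compress}
Let $|I|=N\ge1$, and let $\mc G$ be a $\sigma$-field independent of $(z_i)_{i\in I}$. Let $\Theta$ be countable, and let $\ell:\Theta\to[1,\infty)$ satisfy $\sum_\theta e^{-\ell(\theta)}\le1$. For each $\theta$, fix $I_\theta\subseteq I$ with $|I_\theta|\le\ell(\theta)$. Suppose that a function $\phi_\theta:\mc Z\to\R$ and a number $\rho_\theta\ge\sup|\phi_\theta|$ are determined by $\mc G$ and $(z_i)_{i\in I_\theta}$. Then every random $\hat\theta\in\Theta$ satisfies
\[
\E\Big|\sum_{i\in I}\big(\E_Z\phi_{\hat\theta}(Z)-\phi_{\hat\theta}(z_i)\big)\Big|\le5\sqrt{N\;\E\rho_{\hat\theta}^2\;\E\ell(\hat\theta)} .
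\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:compress}.}
Let $Y_\theta=(\rho_\theta\sqrt N)^{-1}\sum_{i\in I\setminus I_\theta}(\E_Z\phi_\theta(Z)-\phi_\theta(z_i))$, with $Y_\theta=0$ if $\rho_\theta=0$. Conditionally on $\mc G$ and $(z_i)_{i\in I_\theta}$, Hoeffding's lemma gives $\E e^{uY_\theta}\le e^{u^2/2}$ for all real $u$. Averaging over $u\sim\mc N(0,1/2)$ yields $\E e^{Y_\theta^2/4}\le\sqrt2$. By Jensen's inequality,
\[
\E\big[Y_{\hat\theta}^2/4-\ell(\hat\theta)\big]\le\log\sum_\theta e^{-\ell(\theta)}\,\E e^{Y_\theta^2/4}\le\log\sqrt2 .
\]
Hence $\E Y_{\hat\theta}^2\le6\E\ell(\hat\theta)$. The indices in $I_\theta$ contribute at most $2\rho_\theta|I_\theta|\le2\rho_\theta\sqrt{N\ell(\theta)}$ in absolute value. Apply the Cauchy--Schwarz inequality to both parts and use $\sqrt6+2\le5$. \qedwhite

\medskip
Chaining sketches of sizes $1,2,4,\dots$ now controls a group of examples.

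\begin{lemma}[ZoSS Group Bound]\label{lem:group}
Let $1\le a\le T$, and let $I$ consist of $N\le a$ indices, none of which is used before step $a$. With $c_0\triangleq13+111(2+4c)L^2(C+\beta^{-1})$,
\[
\E|G_I(W_T)|\le c_0\sqrt N\,(T/a)^q\sqrt{\log(6dT^2)}\,\log_2(2T).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:group}.}
Assume $N\ge1$ and put $\ell_0=\log(6dT^2)$. Let $\mc G$ be generated by the whole walk $B$, the auxiliary uniform variables, and $(z_i)_{i\notin I}$. It is independent of $(z_i)_{i\in I}$, and it determines $X_{a-1}$.

The \emph{code} of a sketch is the list of integers formed by $\tau_T$ and, in order, the pairs $(t,\tau_{t-1})$ with $\omega_t=1$. For any fixed list $\theta$ of this form, we can run~\eqref{eq:sketch} with the listed steps and clock values. The resulting $\widehat W$ is determined by $\mc G$ and the examples $z_{i_t}$ at the listed steps. Let $I_\theta$ be the set of those $i_t$ that lie in $I$, and define
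\[
\ell(\theta)=\sum_{x\text{ an entry of }\theta}2\log(2+2x).
\]
Then $\ell(\theta)\ge\max\{1,|I_\theta|\}$. Since $\sum_{x\ge0}(2+2x)^{-2}<1/2$, summing over nonempty lists gives $\sum_\theta e^{-\ell(\theta)}\le1$. The $\omega_t$ are independent of the clock, and $\sum_tp_t\le s$. By~\eqref{eq:clock} and Jensen's inequality, the code $\hat\theta$ of a sketch of size $s$ therefore satisfies
\[
\E\ell(\hat\theta)\le2(2s+1)\ell_0\le6s\ell_0 .
\]

Let $j^*=\lfloor\log_2N\rfloor$. For $0\le j\le j^*$, let $\widehat W^j$ be a sketch of size $2^j$ from step $a$. Write
\[
G_I(W_T)=G_I(\widehat W^0)+\sum_{j=1}^{j^*}\big[G_I(\widehat W^j)-G_I(\widehat W^{j-1})\big]+\big[G_I(W_T)-G_I(\widehat W^{j^*})\big].
\]
We bound the expected absolute value of each term. For the first, Lemma~\ref{lem:compress} with $\rho=1$ gives $13\sqrt{N\ell_0}$.

For the $j$th increment, take the pair of the two codes, with the sum of their lengths and the union of their index sets. Use
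\[
\phi=f(\widehat W^j,\cdot)-f(\widehat W^{j-1},\cdot),\qquad \rho=L\|\widehat W^j-\widehat W^{j-1}\| .
\]
The expected length is at most $9\cdot2^j\ell_0$, and Lemma~\ref{lem:sketch} gives $\E\rho^2\le6L^2D_a^22^{-j}$. So Lemma~\ref{lem:compress} gives $37LD_a\sqrt{N\ell_0}$.

For the last term, Lipschitz continuity and Lemma~\ref{lem:sketch} give $2LND_a2^{-j^*/2}\le3LD_a\sqrt N$. The total is at most $(13+37LD_a(j^*+1))\sqrt{N\ell_0}$, and $j^*+1\le\log_2(2T)$. \qedwhite

\subsection{Generalization Error Bounds}
Define the following rate, where the maximum is over real $a$:
\begin{equation}\label{eq:psi}
\Psi(n,T)\triangleq\frac1n\max_{1\le a\le\min\{n,T\}}\min\big\{a,\ \sqrt a\,(T/a)^q\big\}.
\end{equation}
The two expressions in the minimum cross at $a=T^{2q/(2q+1)}$, and the second increases with $a$ exactly when $q<1/2$. Therefore
\[
\Psi(n,T)=\begin{cases}
\min\{1,\ T^{2q/(2q+1)}/n\},& q\ge1/2,\\
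\sqrt T/n,& q<1/2,\ T\le n,\\
\min\{1,\ (T/n)^q/\sqrt n\},& q<1/2,\ T>n.
\end{cases}
\]

\begin{theorem}[Nonconvex Bounded Loss | Undivided Step Size]\label{thm:main}
Let $f(\cdot,z)\in[0,1]$ be $L$-Lipschitz and $\beta$-smooth for every $z$. Run ZoSS with any $K\ge1$, steps $\alpha_t\le C/t$, and $\mu\le cL\sqrt K/(\beta d)$. Then, for every distribution $\mc D$ and every $T\ge1$,
\[
|\gen|\le c_0\,\Psi(n,T)\,\sqrt{\log(6dT^2)}\,\log_2^2(2T),
\]
where $c_0=13+111(2+4c)L^2(C+\beta^{-1})$.
\end{theorem}

The bound $O(T/n)$ of~\cite[Corollary 6]{source} is vacuous after one epoch. In dimension polynomial in $n$, the bound of Theorem~\ref{thm:main} tends to zero whenever $T\le n^{1+1/(2q)-\varepsilon}$ for a fixed $\varepsilon>0$, even if $K=1$. Applying the theorem with $C/2$ in place of $C$ gives a direct comparison with~\cite[Theorem 5]{source}.

\begin{corollary}\label{cor:two}
Let $q=C\beta\ge1$. Under the assumptions of Theorem~\ref{thm:main}, steps $\alpha_t\le C/(2t)$ give $|\gen|=\widetilde O(T^{q/(q+1)}/n)$.
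\end{corollary}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Condition on the index sequence. An example that is never used is independent of $W_T$ and contributes zero to $\gen$. For each power of two $a\le T$, let $I_a$ be the set of indices first used at a step in $[a,2a)$. Then $N_a=|I_a|\le\min\{a,n\}$. Put $Q=c_0\sqrt{\log(6dT^2)}\log_2(2T)\ge1$. If $N_a\ge1$, boundedness of the loss and Lemma~\ref{lem:group} give
\[
\E|G_{I_a}(W_T)|\le\min\big\{N_a,\,Q\sqrt{N_a}(T/a)^q\big\}\le Q\min\big\{N_a,\sqrt{N_a}(T/N_a)^q\big\}\le Qn\Psi(n,T).
\]
There are at most $\log_2(2T)$ groups. Sum over them, divide by $n$, and average over the index sequence. \qedwhite

\section{Lower Bounds for ZoSS}\label{sec:lower}
In this section $C,L,\beta>0$ are arbitrary, $W_0=0$, and $A$ is a sufficiently large constant depending on $C,L,\beta$. Each result holds for every $0<\mu\le d^{-2}$, so the smoothing conditions in~\eqref{eq:old} and~\eqref{eq:new} can both be met. The proofs are in Appendix~\ref{app:proofs}.

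\begin{theorem}[Nonconvex Bounded Loss | Matching Lower Bound]\label{thm:lower}
Let $n\ge2$, $T\ge34$, $K\ge T^A$ and $d=K^2$. There are an admissible loss and a distribution for which ZoSS with $\alpha_t=C/t$ has $\gen\gtrsim\Psi(n,T)$.
\end{theorem}

For $K=\lceil T^A\rceil$, Theorems~\ref{thm:main} and~\ref{thm:lower} differ by $O(\log^{5/2}T)$. The constant in Corollary~\ref{cor:two} is also optimal. Indeed, for steps $C/(\gamma t)$ with $\gamma<2$, the lower bound has exponent $2q/(2q+\gamma)>q/(q+1)$. If $q<1$, no constant divisor recovers the rate of SGD, because $q/(q+1)<1/2$.

The term $\sqrt T/n$ already appears with two function evaluations.

\begin{theorem}[Two Evaluations | Constant Step Size]\label{thm:two}
Let $K=1$, $2\le T\le n$ and $d\ge T^A$. There are an admissible loss and a distribution for which ZoSS with $\alpha_t=C/T$ has $\gen\gtrsim\sqrt T/n$.
\end{theorem}

Since $C/T\le C/t$, Theorem~\ref{thm:main} is sharp up to logarithms for $K=1$ when $q\le1/2$ and $T\le n$. The last result identifies two senses in which the earlier bound $O(T/n)$ cannot be improved.

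\begin{proposition}[Limits of Stability and of Dimension-Free Bounds]\label{prop:limits}
Let $2\le T\le n$ and $\alpha_t=C/t$.
\begin{itemize}
\item[(i)] For $K=1$ and $d\ge T^2$, there are an admissible loss and two data-sets differing in one entry whose outputs satisfy $\sup_z\E[f(W_T',z)-f(W_T,z)]\gtrsim T/n$.
\item[(ii)] There are $K$ and $d$ with $\log d\lesssim T\log T$, an admissible loss, and a distribution for which $\gen\ge T/(16n)$.
\end{itemize}
\end{proposition}

\section{Discussion and Future Work}
The upper and lower bounds describe one effect. The isotropic noise of ZoSS has a data-dependent amplitude, and in high dimension its accumulated variance can be read from $\|W_t\|$. A smooth loss can use this number as an extra memory, which explains the gap to SGD. That memory holds only $O(\log(dT))$ useful bits at a time, which explains the weak dependence on $d$.

Some questions remain open. Theorem~\ref{thm:lower} uses large $K$. For $K=1$ and $q>1/2$, our results only place the optimal exponent between $1/2$ and $2q/(2q+1)$. We have not optimized the logarithms. We also do not treat mini-batches or unbounded losses; boundedness enters at the first term of the chain in Lemma~\ref{lem:group} and in the proof of Theorem~\ref{thm:main}.

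\section{Conclusion}
On bounded smooth nonconvex losses, ZoSS does not need a dimension-dependent learning rate in order to generalize. With steps $C/t$, its worst-case generalization error is $\Psi(n,T)$ up to logarithmic factors. For $T\le n$, this rate lies strictly between the rate of SGD and the best rate that uniform stability can certify in high dimension.

\appendix
\section{Proofs}\label{app:proofs}
Fix a smooth, compactly supported $\psi:\R\to\R$ with $\psi(u)=u$ on $[-2,2]$ and $|\psi(u)|\le\min\{|u|,3\}$. Fix also a smooth radial bump $\chi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/3$. We use the same radial profile in every dimension, so the gradient and the operator norm of the Hessian of $\chi$ are bounded by an absolute constant.

For $g=\nabla f(w,z)$, let $\Delta^0=\frac1K\sum_k\inp g{U_k}U_k$. Smoothness, $\E\|U\|^6\le(d+4)^3$ and $\mu\le d^{-2}$ give
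\begin{equation}\label{eq:rem}
\|\Delta f_{w,z}-\Delta^0\|_{L^2}\le\tfrac12\mu\beta(d+4)^{3/2}\lesssim d^{-1/2}.
\end{equation}

\subsection{A Simulation Lemma}
When $d=K^2$ is large, ZoSS acts like SGD on the first few coordinates, while $\|W_t\|^2/K$ records the sum of the squared gradient steps. The loss can branch on this reading.

\begin{definition}
Let $T\ge2$ and $\beta'=\beta(1-1/T)$. A \emph{program} consists of a finite set $\mc Z$, a finite set $\mc O\ni0$ of real \emph{readings} at mutual distance at least $\kappa\in(0,1]$, and functions $F_o:\R^p\times\mc Z\to[-\frac12,\frac12]$ for $o\in\mc O$. Each $F_o(\cdot,z)$ is $(L/2)$-Lipschitz and $\beta'$-smooth. A run starts from $x_0=0$, $o_0=0$ and follows
\[
x_t=x_{t-1}-\alpha_t\nabla F_{o_{t-1}}(x_{t-1},z_{i_t}),\qquad o_t=o_{t-1}+\|x_t-x_{t-1}\|^2,\qquad \alpha_t=C/t .
\]
We require that $o_t\in\mc O$ for all $t\le T$ and all input sequences. With $\mc D$ uniform on $\mc Z$, define
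\[
\mathrm{gap}=\E\Big[\E_ZF_{o_T}(x_T,Z)-\frac1n\sum_iF_{o_T}(x_T,z_i)\Big].
\]
\end{definition}

\begin{lemma}[ZoSS Simulates Programs]\label{lem:sim}
There is a constant $A_0$, depending on $C,L,\beta$, with the following property. Given a program, $\varepsilon\in(0,1]$, $K\ge(Tp/(\kappa\varepsilon))^{A_0}$ and $d=K^2$, there is an admissible loss on $\R^d$ for which ZoSS with $\alpha_t=C/t$ satisfies $|\gen-\mathrm{gap}|\le\varepsilon/n$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:sim}.}
Write $P$ for quantities bounded by a power of $Tp/\kappa\ge2$ whose exponent depends only on $C,L,\beta$. Discarding unreachable readings, we may assume that $\mc O\subseteq[0,C^2L^2]$. Let $\Pi$ select the first $p$ coordinates, and set
\[
f(w,z)=\frac12+\sum_{o\in\mc O}\chi\Big(\frac{\|w\|^2/K-o}{\kappa}\Big)F_o(\Pi w,z).
\]
The cutoffs have disjoint supports, on which $\|w\|^2\le K(C^2L^2+1)$. Their gradients and Hessians are therefore bounded by $P/\sqrt K$. So $f\in[0,1]$ is $(L/2+P/\sqrt K)$-Lipschitz and $(\beta'+P/\sqrt K)$-smooth. It is admissible if $A_0$ is large.

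For fixed $w,z$, with $g=\nabla f(w,z)$ and $\Delta=\Delta f_{w,z}$, we claim that
\begin{equation}\label{eq:three}
\E\|\Pi(\Delta-g)\|\le\frac P{\sqrt K},\qquad
\E\Big|\frac{\|\Delta\|^2}K-\|g\|^2\Big|\le\frac P{\sqrt K},\qquad
\E|\inp w\Delta|\le P\|w\| .
\end{equation}
By~\eqref{eq:rem} and the Cauchy--Schwarz inequality, it suffices to check these for $\Delta^0$. The first follows from $\E\|\Pi(\Delta^0-g)\|^2\le(p+2)L^2/K$. The third follows from $\E|\inp gU\inp wU|\le L\|w\|$. For the second, split each $U_k$ into its components along and orthogonal to $g$. This shows that $\|\Delta^0\|^2/K$ has the law of
\[
\|g\|^2\cdot\frac{\Sigma}{K}\cdot\frac{\Sigma+\Sigma'}{K^2},
\]
where $\Sigma,\Sigma'$ are independent chi-square variables with $K$ and $K^2-1$ degrees of freedom. Both fractions are within $O(K^{-1/2})$ of $1$ in $L^2$, which proves~\eqref{eq:three}.

Fix the data and the indices, and let $g_t,\Delta_t$ be the gradient and its estimate at step $t$. By Markov's inequality and a union bound, with probability at least $1-PK^{-1/4}$ every step satisfies
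\[
\|\Pi(\Delta_t-g_t)\|\le K^{-1/4},\quad \Big|\frac{\|\Delta_t\|^2}K-\|g_t\|^2\Big|\le K^{-1/4},\quad |\inp{W_{t-1}}{\Delta_t}|\le K^{1/4}\|W_{t-1}\| .
\]
Work on this event. Put $e_t=\|\Pi W_t-x_t\|$ and $e'_t=\big|\|W_t\|^2/K-o_t\big|$. Suppose that $e'_j<\kappa/4$ for all $j<t$. Near each such $W_j$ the loss equals $\frac12+F_{o_j}(\Pi w,z)$. Thus $e_j\le(1+q/j)e_{j-1}+\alpha_jK^{-1/4}$ for $j\le t$, which gives $e_j\le(C+\beta^{-1})T^qK^{-1/4}$. Expanding $\|W_j\|^2$ gives, for $j\le t$,
\[
e'_j\le e'_{j-1}+2C\sqrt{C^2L^2+1}\,K^{-1/4}+C^2K^{-1/4}+C^2L\beta e_{j-1}.
\]
Hence $e_t'\le PK^{-1/4}$, which is less than $\kappa/4$ for large $A_0$. By induction these estimates hold up to time $T$.

Including the failure event, we obtain $\E\sup_z|f(W_T,z)-\frac12-F_{o_T}(x_T,z)|\le PK^{-1/4}$. Unused examples contribute zero to both $\gen$ and $\mathrm{gap}$. So $|\gen-\mathrm{gap}|\le2TPK^{-1/4}/n\le\varepsilon/n$ for large $A_0$. \qedwhite

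\subsection{Proof of Theorem~\ref{thm:lower}}
The program records a histogram of its first $a$ examples. It then writes a codeword for the set of overrepresented symbols, magnifies the codeword, and lowers the loss on that set.

\paragraph{Parameters.} Let $a^*$ attain the maximum in~\eqref{eq:psi}. Set
\[
a_0=\max\{2,\lfloor a^*/17\rfloor\},\quad M=\max\big\{2,\lfloor\min\{a_0,(T/a_0)^{2q}\}\rfloor\big\},\quad b=\lfloor a_0/M\rfloor,\quad a=Mb .
\]
Then $a^*/34\le a_0\le2a^*$, $b\ge1$ and $a_0/2\le a\le a_0$. It follows that
\begin{equation}\label{eq:param}
a\le n,\qquad17a\le T,\qquad M\le2(T/a)^{2q},\qquad\sqrt{aM}\gtrsim n\Psi(n,T).
\end{equation}
Let $\mc Z=\{1,\dots,M\}$ and $k=8M$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}\le2^{-M}$ of $\{\pm1\}^k$. The greedy Gilbert--Varshamov construction therefore gives words $y(H)\in\{\pm1\}^k$, one for each $H\subseteq\mc Z$, at mutual Hamming distance at least $k/4$.

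\paragraph{The overrepresented set.} Let $m_z=\#\{t\le a:z_{i_t}=z\}$ and $m=(m_z)_{z\in\mc Z}$. Define
\[
Q_z=\sum_{i=1}^n\big(\mathbf 1\{z_i=z\}-1/M\big),\qquad \bar Q_z=\E[Q_z\mid m],\qquad H(m)=\{z:\bar Q_z>0\}.
\]
Let $\sigma^2=b(1-1/M)\ge b/2\ge1/2$. Direct computation gives
\[
\E[\bar Q_z(m_z-b)]=\E[Q_z(m_z-b)]=\sigma^2,\qquad \E(m_z-b)^2=\sigma^2\Big(1+\frac{a-1}n\Big)\le2\sigma^2 .
\]
By Cauchy--Schwarz, $\E\bar Q_z^2\ge\sigma^2/2$. Restricting the sum $Q_z$ to the indices used in the first $a$ steps does not change $\bar Q_z$. Given the indices, the restricted sum has at most $a$ independent centered terms. By Jensen's inequality, $\E\bar Q_z^4\le3\sigma^4+\sigma^2\le5\sigma^4$. H\"older's inequality now gives
\[
\E|\bar Q_z|\ge\frac{(\E\bar Q_z^2)^{3/2}}{(\E\bar Q_z^4)^{1/2}}\ge\sqrt{b/80}.
\]
As $\E\bar Q_z=0$, we conclude that
\begin{equation}\label{eq:adv}
\E\sum_{z\in H(m)}Q_z=\frac12\sum_z\E|\bar Q_z|\ge\frac{\sqrt{aM}}{18}.
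\end{equation}

\paragraph{The program.} The state is $x=(h,s,v)\in\R^M\times\R\times\R^k$. Let $\eta=\gamma/a$, where $\gamma>0$ is a small constant. Every reading before the last phase will be reachable at only one step $t$, so its function may depend on $\alpha_t$.

\emph{Phase 1: record.} At step $t\le a$ the reading is $(t-1)\eta^2$. Assign to it $F(x,z)=-(\eta/\alpha_t)\psi(h_z)$. The step adds $\eta$ to $h_z$ and $\eta^2$ to the reading. After step $a$ we have $h=\eta m$.

\emph{Phase 2: encode.} For each $j=1,\dots,k$, repeat the following pair of steps $b$ times. Let $o$ be the reading before the pair. Assign to it
\[
F_o(x,z)=-\frac{\eta^3}{\alpha_t}\,\psi(s)\sum_{m'}\frac{3+y_j(H(m'))}2\,\chi(h/\eta-m'),
\]
where $m'$ ranges over the histograms of $a$ symbols. Write $y=y_j(H(m))$. The bumps are constant near $h=\eta m$, so the step only adds $\eta^3(3+y)/2$ to $s$. The new reading is $o+\eta^6$ if $y=-1$, and $o+4\eta^6$ if $y=1$. To the reading that corresponds to $y$, assign
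\[
F(x,z)=-\frac1{\alpha_{t+1}}\Big(\eta y\,\psi(v_j)+\eta^3\,\frac{3-y}2\,\psi(s)\Big).
\]
This step adds $\eta y$ to $v_j$. In both cases it brings the reading to $o+\eta^2+5\eta^6$. After step $a+2kb=17a$, we have $v=b\eta\,y(H(m))$ and $\|v\|=\gamma\sqrt{8/M}$.

During these phases $|h_z|,|v_j|\le\gamma$ and $|s|\le24\gamma^3$, so $\psi$ is evaluated only where it is the identity. The bumps have disjoint supports, and $\eta/\alpha_t\le17\gamma/C$. All the functions above, with their gradients and Hessians, are therefore $O(\gamma)$. They meet the requirements of a program when $\gamma$ is small.

\emph{Phase 3: magnify.} Let $r_0=\min\{L/(2\beta),(2\beta)^{-1/2}\}$. Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and $\varphi'(r)=\max\{0,\min\{r,2r_0-r\}\}$. The function $F(x,z)=-\beta'\varphi(\|v\|)$ meets the requirements of a program. While $\|v\|\le r_0$, its gradient step multiplies $v$ by $1+C\beta'/t$. Use it until the first $t^*\ge17a$ at which $\|v\|>r_0$ or $t^*=T$. The norms, the readings and $t^*$ do not depend on the data. From $\log(1+u)\ge u-u^2/2$ and $(\log T)/T\le1$ we get
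\[
\prod_{t=17a+1}^T(1+C\beta'/t)\gtrsim(T/a)^q .
\]
By~\eqref{eq:param}, the final norm $r^*$ of $v$ is at least a constant $r_1>0$ that depends only on $C,L,\beta$. The points $v_H=r^*y(H)/\sqrt k$ are at mutual distance at least $r^*\ge r_1$, and $v=v_{H(m)}$.

\emph{Phase 4: test.} To the reading $o_{t^*}$ assign
\[
F(x,z)=-\gamma'\sum_{H\ni z}\chi\big((v-v_H)/r_1\big),
\]
with a constant $\gamma'\in(0,1]$ small enough to meet the requirements. Its gradient vanishes at the current state, so the state and the reading stay fixed until time $T$.

The final loss is $-\gamma'\mathbf 1\{z\in H(m)\}$, and~\eqref{eq:adv} gives $\mathrm{gap}\ge\gamma'\sqrt{aM}/(18n)$. The readings in Phases 1 and 2 are at least $\eta^6$ apart. Each step of Phase 3 increases the reading by at least $(q/(2T))^2\cdot8\gamma^2/M$. So we may take $\kappa\gtrsim T^{-6}$, and $p=9M+1\le10T$. Lemma~\ref{lem:sim} with $\varepsilon=\gamma'/36$ gives $\gen\ge\gamma'\sqrt{aM}/(36n)$. By~\eqref{eq:param}, this is $\gtrsim\Psi(n,T)$. \qedwhite

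\subsection{Proof of Theorem~\ref{thm:two}}
Let $z$ be uniform on $\{0,1\}$, and put $\alpha=C/T$, $\varepsilon=d^{-1/6}$ and $b=576$. Here $P$ denotes quantities bounded by a power of $T$ whose exponent depends only on $C,L,\beta$. Let $w^{(1)}=\inp w{e_1}$ be the first coordinate of $w$, and define
\[
Y(w)=\frac1{\sqrt T}\Big(\frac{\|w\|^2}{\alpha^2\varepsilon^2d}-\frac T2\Big),\qquad
\phi(w)=\varepsilon\sin w^{(1)}-\frac1{12}\psi\Big(\frac{Y(w)}b\Big),\qquad f(w,z)=\frac12+z\phi(w).
\]
Note that $\varepsilon^2d=\varepsilon^{-4}$. The second term of $\phi$ is supported on $\|w\|\le P\varepsilon^{-2}$, so its gradient and Hessian are bounded by $P\varepsilon^2$. Thus $f$ is admissible for large $A$, and all its gradients have norm at most $P\varepsilon$.

Let $U^t$ be the direction at step $t$, and let $\xi_t$ be its first coordinate. By~\eqref{eq:rem}, $\|W_t^{(1)}\|_{L^2}\le P\varepsilon$. The gradient at step $t$ is therefore within $P\varepsilon^2$ of $\varepsilon z_{i_t}e_1$ in $L^2$. Using~\eqref{eq:rem} again,
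\[
\Big\|W_T+\alpha\varepsilon\sum_tz_{i_t}\xi_tU^t\Big\|_{L^2}\le P\varepsilon^2\sqrt d .
\]
Also $\|\inp{U^s}{U^t}/d-\mathbf 1\{s=t\}\|_{L^2}\le\sqrt{2/d}$. Expanding the squared norm and applying Cauchy--Schwarz gives
\[
\E|Y(W_T)-Y^*|\le P\varepsilon,\qquad\text{where }\ Y^*=T^{-1/2}\sum_t\big(z_{i_t}\xi_t^2-\tfrac12\big).
\]
Let $I$ be the set of used indices, and let $Q=T^{-1/2}\sum_{i\in I}(z_i-\frac12)$. Since $|Q|\le\sqrt T$,
\[
\gen=-\frac{\sqrt T}n\E[Q\phi(W_T)]\ge\frac{\sqrt T}n\Big(\frac1{12}\E[Q\psi(Y^*/b)]-P\varepsilon\Big).
\]
We have $\E[QY^*]=1/4$, $\E Q^4\le1$, and $\E(Y^*)^2=1+\frac14(1+\frac{T-1}n)\le2$. By the H\"older and Chebyshev inequalities,
\[
\E\big|Q\,(b\psi(Y^*/b)-Y^*)\big|\le2\|Q\|_{L^4}\|Y^*\|_{L^2}\,\P(|Y^*|>2b)^{1/4}\le\frac3{\sqrt b}=\frac18 .
\]
So $\E[Q\psi(Y^*/b)]\ge1/(8b)$. Choose $A$ large enough that $P\varepsilon\le1/(192b)$. \qedwhite

\subsection{Proof of Proposition~\ref{prop:limits}}
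\paragraph{Part (i).} We use the fact that the estimator vanishes on a constant loss. Gupta et al.~\cite{gupta} use the same property to rule out differential privacy. For a small constant $\gamma>0$, let
\[
f(w,0)=0,\qquad f(w,1)=\gamma(1+\sin w^{(1)}),\qquad f(w,2)=\gamma(1-e^{-\|w\|^2}).
\]
On $S=(0,\dots,0)$ the output is $W_T=0$. On $S'=(1,0,\dots,0)$, the first example is used exactly once with probability $(T/n)(1-1/n)^{T-1}\ge T/(en)$. In that case,
\[
\|W_T'\|\ge\frac{C\gamma}T\cdot\frac{|\sin(\mu U^{(1)})|}{\mu}\,\|U\|,
\]
where $U$ is the direction at that step. With probability bounded below by an absolute constant, $\frac12\le|U^{(1)}|\le1$ and $\|U\|^2\ge d/8$. Then $\|W_T'\|\gtrsim1$, because $d\ge T^2$ and $\mu\le1$. Evaluating the loss at $z=2$ proves the claim.

\paragraph{Part (ii).} We store the whole input in the reading. Let $M=2T$, $\mc Z=\{1,\dots,M\}$, $p=1$ and $\kappa=(\gamma/T)^2(M+1)^{-T}$, with $\gamma$ a small constant. To each reading reachable after $t-1<T$ steps, assign
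\[
F(x,z)=-\alpha_t^{-1}\sqrt{\kappa z(M+1)^{t-1}}\;\psi(x).
\]
Every step has length at most $\gamma/T$, and $o_t/\kappa$ is the integer whose digits in base $M+1$ are $z_{i_1},\dots,z_{i_t}$. These digits are nonzero, so the reading determines both $t$ and the input so far. To a final reading with digit set $H$, assign $F(x,z)=-\frac12\mathbf 1\{z\in H\}$. This defines a program.

If $I$ is the set of used indices, then $\E|I|=n(1-(1-1/n)^T)\ge T/2$. Hence
\[
\mathrm{gap}=\frac1{2n}\E\big[|I|(1-|H|/M)\big]\ge\frac T{8n}.
\]
Apply Lemma~\ref{lem:sim} with $\varepsilon=1/16$, noting that $\log(1/\kappa)\lesssim T\log T$. \qedwhite

\section{Complementary Results}
For the smaller steps in~\eqref{eq:old}, a second-moment estimate sharpens the stability argument of~\cite{hardt,source}. Second-moment estimates for zeroth-order stability appear, in convex settings, in~\cite{zenglei,zly}.

\begin{proposition}[Nonconvex Bounded Loss | Divided Step Size]\label{prop:small}
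For an admissible loss, ZoSS under conditions~\eqref{eq:old} satisfies
\[
|\gen|\le\Big(2+(2+c)CL^2e^{q^2/4}\min\{\log T,\Gamma/q\}\Big)\frac{T^{q/(q+\Gamma)}}n .
\]
\end{proposition}
The exponent is smaller than $q/(q+1)$ for all $d$ and $K$. The bound is $O(\log(2T)/n)$ once $\Gamma\ge\log T$.

\paragraph{Proof of Proposition~\ref{prop:small}.}
Run ZoSS with the same indices and directions on two data-sets that differ in one entry. Let $\delta_t$ be the distance between the iterates. For a fixed vector $v$, the average $\frac1K\sum_k\inp v{U_k}U_k$ has mean $v$ and total variance $(d+1)\|v\|^2/K\le(\Gamma-1)^2\|v\|^2$. We apply this to the difference of the two gradients.

First omit the Taylor remainders. If step $t$ uses a common example, the conditional second moment of the new distance is at most $((1+\alpha_t\beta)^2+\alpha_t^2\beta^2\Gamma^2)\delta_{t-1}^2$. Its conditional mean is thus at most $\rho_t\delta_{t-1}$, where
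\[
\rho_t=\exp\Big(\frac q{\Gamma t}+\frac{q^2}{2t^2}\Big).
\]
If the step uses the differing example, the conditional mean is at most $\delta_{t-1}+2\alpha_tL\Gamma$. In either case, the two remainders add at most $\alpha_t\mu\beta(3+d)^{3/2}\le cCL/(nt)$ in expectation.

Let $t_0=\lceil T^{q/(q+\Gamma)}\rceil$, and let $\mc E$ be the event that the differing example is not used in the first $t_0$ steps. Then $\P(\mc E^c)\le t_0/n$, and for $t>t_0$,
\[
\E[\delta_t\mid\mc E]\le\rho_t\E[\delta_{t-1}\mid\mc E]+\frac{(2+c)CL}{nt}.
\]
For $t\ge2$ we have $\prod_{j=t+1}^T\rho_j\le e^{q^2/4}(T/t)^{q/\Gamma}$. Summing over $t>t_0$,
\[
\E[\delta_T\mid\mc E]\le\frac{(2+c)CLe^{q^2/4}}n\,(T/t_0)^{q/\Gamma}\min\{\log T,\Gamma/q\}.
\]
At every $z$, the expected losses of the two outputs differ by at most $t_0/n+L\E[\delta_T\mid\mc E]$. Such a bound, uniform over $z$ and neighboring data-sets, also bounds $|\gen|$~\cite[Theorem 2.2]{hardt}. Finally, $t_0\le2T^{q/(q+\Gamma)}$ and $(T/t_0)^{q/\Gamma}\le T^{q/(q+\Gamma)}$. \qedwhite

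\end{document}
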